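# The Complexity of Ordered Subgraph Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered subgraph aggregation networks ($k$-OSANs) run a message-passing network once for each of the $n^k$ ordered $k$-vertex subgraphs of a graph and pool the results. Their position in the Weisfeiler–Leman hierarchy is well understood. Here, we ask whether the resulting bags of colors have enough structure to be compared without listing them. We show that a bag can encode the output distribution of an arbitrary circuit while hiding the rest of the computation. Consequently, deciding whether two graphs are indistinguishable by $k$-OSANs is $\mathsf{C_=P}$-complete, for either order of aggregation and even at bounded degree, where isomorphism is easy. For every fixed $k$, the brute-force time $O(n^{k+1}\log n)$ on such graphs has the optimal exponent under the strong exponential time hypothesis. Further, deciding whether one well-chosen subgraph separates two graphs is $\Sigma_2^p$-complete, and the gap problem for a uniformly sampled subgraph is complete for statistical zero knowledge.

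## 1 Introduction

Message-passing graph neural networks (GNNs) separate no more graphs than color refinement, or $1$-WL (Morris et al., 2019; Xu et al., 2019). Subgraph-enhanced GNNs overcome this limit by processing many marked copies of the input (Bevilacqua et al., 2022; Papp and Wattenhofer, 2022). Qian et al. (2022) unified such architectures as $k$-OSANs and characterized their power by the *$k$-ordered subgraph WL* test ($k$-OSWL). The test has two versions, depending on whether subgraphs or vertices are pooled first. Since both inspect $n^k$ subgraphs, Qian et al. went on to sample a few, either uniformly or with a learned policy.

However, all $n^k$ colors come from one small graph, and two exponentially long lists can sometimes be compared without writing them down. Hence, we ask: *how hard is it to tell whether the full bag, a selected subgraph, or a sampled subgraph separates two given graphs?*

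**Present work** First, we answer all three parts of the question. Concretely,

- we show that equivalence under either version of the $k$-OSWL is $\mathsf{C_=P}$-complete when $k$ is part of the input. Thus, it lies outside the polynomial hierarchy unless the hierarchy collapses.
- We show, under the strong exponential time hypothesis (SETH), that its time exponent on bounded-degree graphs is exactly $k+1$, for every fixed $k\geq1$.
- We show that separation by a selected subgraph is $\Sigma_2^p$-complete and that separation by a sampled subgraph is $\mathsf{SZK}$-complete.

Second, we provide the tool behind these results, a linear-size translation of circuits into graphs. Once the inputs are marked, color refinement evaluates the circuit. The resulting multiset of colors reveals the wiring and the output, but nothing further about the inputs, the intermediate values, or the gate functions.

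### 1.1 Related work

**Subgraph-enhanced GNNs** Zhang et al. (2023) separated the two orders of aggregation for $k=1$. Zhou et al. (2023) combined marks with higher-order WL, and Zhang et al. (2024) characterized subgraph GNNs by homomorphism counts. Raßmann et al. (2024) studied counting logics with non-reusable variables, which play the role of marks, and proved space upper bounds for equivalence. We are not aware of an earlier completeness result or tight time bound for $k$-OSWL equivalence.

**Complexity of WL-type equivalences** Grohe (1999) showed that color refinement equivalence is $\mathsf P$-complete. With $k$ in the input, $k$-WL equivalence is $\mathsf{coNP}$-hard (Seppelt, 2024; Lichter et al., 2025) and, by a recent preprint, $\mathsf{EXPTIME}$-complete (OpenAI, 2026). The latter concerns reusable pebbles, whereas $k$-OSWL equivalence is decidable in polynomial space. Böker et al. (2019) proved $\mathsf{C_=P}$-completeness for a different relation, homomorphism indistinguishability over cliques; see Curticapean et al. (2026) for hardness over bicliques and cographs.

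Closest to our setting, Arvind et al. (2016) showed that it is $\mathsf{W[P]}$-complete to decide whether $k$ marks can make color refinement discrete. In their reduction, as in Grohe's, a wire signals whether it has been split. Our wires also carry a value that remains hidden, which allows us to control the multiplicities of colors.

**Hiding computations** Our gadget serves the same purpose as a garbled gate (Yao, 1986), without any cryptographic assumption. We also borrow the movable twist of Cai et al. (1992), masking against probes (Trichina, 2003; Ishai et al., 2003), and the usual splitting of variables in SETH reductions (Pătraşcu and Williams, 2010).

## 2 Preliminaries

Graphs are finite, simple, and vertex-labeled. We write $\{\!\{\dots\}\!\}$ for multisets and identify an ordered $k$-vertex subgraph of $G$ with its tuple $\mathbf g\in V(G)^k$. The atomic type $\mathsf{atp}(v,\mathbf g)$ records the labels, equalities, and adjacencies of $v,g_1,\dots,g_k$.

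**The $k$-OSWL** Set $C_0(v,\mathbf g):=\mathsf{atp}(v,\mathbf g)$ and

$$C_{i+1}(v,\mathbf g):=\big(C_i(v,\mathbf g),\{\!\{C_i(u,\mathbf g)\mid u\in N_G(v)\}\!\}\big).$$

Let $C(v,\mathbf g)$ be the sequence of all these colors. In graphs with at most $n$ vertices, two such sequences agree if they agree in round $2n$, so their equality is decidable in polynomial time. Define

$$C(v):=\{\!\{C(v,\mathbf g)\mid \mathbf g\in V(G)^k\}\!\},\qquad C(\mathbf g):=\{\!\{C(v,\mathbf g)\mid v\in V(G)\}\!\}.$$

The *$k$-OSWL* compares two graphs by their multisets of colors $C(v)$. The *vertex-subgraph $k$-OSWL* compares their *bags* $B_k(G):=\{\!\{C(\mathbf g)\mid\mathbf g\in V(G)^k\}\!\}$. Qian et al. (2022) proved that these tests separate exactly the same graphs as $k$-OSANs and vertex-subgraph $k$-OSANs, respectively. They also allow aggregation over $V(G)$ within a round. Adding it replaces $C(v,\mathbf g)$ by the pair $(C(v,\mathbf g),C(\mathbf g))$, and our proofs apply unchanged.

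Let $\delta_k(G,H)$ be the total variation distance between uniformly random elements of $B_k(G)$ and $B_k(H)$. Given the color of one sampled subgraph, the best classifier tells two equally likely graphs apart with accuracy $(1+\delta_k)/2$.

**Complexity classes** The class $\mathsf{GapP}$ consists of the differences of $\#\mathsf P$ functions and is closed under sums and products of polynomially many terms. The zero sets of its functions form $\mathsf{C_=P}$ (Fenner et al., 1994). Deciding whether two Boolean circuits on the same inputs have equally many satisfying assignments is $\mathsf{C_=P}$-complete. If this problem lies in the polynomial hierarchy, the hierarchy collapses (Toda, 1991; Torán, 1991).

For constants $0<\beta<\alpha^2<1$, consider the promise problem of deciding whether the output distributions of two Boolean circuits on uniform inputs have total variation distance at least $\alpha$ or at most $\beta$. It is complete for statistical zero knowledge, $\mathsf{SZK}$ (Sahai and Vadhan, 2003).

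Finally, SETH states that there is no $\varepsilon>0$ such that, for every $q$, $q$-SAT on $t$ variables is solvable in time $O(2^{(1-\varepsilon)t})$ (Impagliazzo and Paturi, 2001). Completeness refers to polynomial-time many-one reductions, and $k$ is given in unary.

## 3 Comparing bags of ordered subgraphs

All lower bounds below hold for graphs of maximum degree at most an absolute constant $\Delta$. The proofs are in Appendix C.

### 3.1 Using all subgraphs

The first result shows that both orders of aggregation capture exact counting.

**Theorem 1.** Given $G$, $H$, and $k$, deciding whether the $k$-OSWL fails to distinguish $G$ and $H$ is $\mathsf{C_=P}$-complete. The same holds for the vertex-subgraph $k$-OSWL.

Hence, unless the polynomial hierarchy collapses, neither distinguishability nor indistinguishability by $k$-OSANs has short, efficiently checkable certificates. In contrast, isomorphism of the same graphs is decidable in polynomial time (Luks, 1982).

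In applications, $k$ is small. The next result shows that one linear-time pass per subgraph is then essentially optimal.

**Theorem 2.** Fix $k\geq1$. On graphs with $n$ vertices and at most $m$ edges, equivalence under either test is decidable in time $O(n^k(n+m)\log n)$. Suppose that, for some $0<\varepsilon<1$, either equivalence is decidable in time $O(n^{k+1-\varepsilon})$ on graphs of maximum degree at most $\Delta$. Then satisfiability of Boolean circuits with $t$ inputs and size $S$ is decidable in time

$$2^{(1-\varepsilon/(k+1))t}\,\mathrm{poly}(t,S).$$

In particular, SETH fails.

### 3.2 Selecting or sampling subgraphs

An ideal selection policy would find one subgraph whose color never occurs in the other graph.

**Theorem 3.** Given $G$, $H$, and $k$, deciding whether some color occurs in exactly one of $B_k(G)$ and $B_k(H)$ is $\Sigma_2^p$-complete.

Uniform sampling leads to a third class.

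**Theorem 4.** Given $G$, $H$, and $k$, the promise problem of deciding whether $\delta_k(G,H)\geq2/3$ or $\delta_k(G,H)\leq1/3$ is $\mathsf{SZK}$-complete.

## 4 Hiding circuits in marked graphs

The usual wire in reductions for color refinement is a pair of vertices. Marking either vertex yields the same partition, so refinement cannot follow one value without also following the other. We therefore compute over $X:=\mathbb F_3$.

**Networks** A *network* consists of wires and gates. A gate *reads* two wires, which may coincide, *writes* another wire, and has a function $f\colon X^2\to X$. Several gates may write the same wire. Wires that no gate writes are *inputs*, and some of them may be grouped into disjoint ordered *blocks*. Some written wires that no gate reads are declared *outputs*. The *wiring* is all this data except for the gate functions. A *circuit* is an acyclic network in which no wire is written twice.

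**Construction of the graph of a network** Let $\mathbf 1_\alpha$ be the indicator function of $\alpha\in X$. Writing $X=\{\alpha,\beta,\gamma\}$, define $\sigma_\alpha\colon X^4\to\mathbb Z$ by

$$\sigma_\alpha:=(\mathbf 1_\alpha-\mathbf 1_\beta)^{\otimes2}\otimes(\mathbf 1_\alpha-\mathbf 1_\gamma)^{\otimes2}+(\mathbf 1_\alpha-\mathbf 1_\gamma)^{\otimes2}\otimes(\mathbf 1_\alpha-\mathbf 1_\beta)^{\otimes2}.$$

The graph has three kinds of vertex *classes*.

1. A wire is a row of *triples*, each a copy of $X$. Consecutive triples are joined by the identity matching. Every use of the wire below has private triples, and the wiring may prescribe additional unused ones.

2. A block of $\ell$ inputs has a *layer* $X^{[i,j]}$ for each integer interval with $1\leq i\leq j\leq\ell$. The layer $X^{[1,\ell]}$ is its *root*. The parent of $[i,j]$ is $[i-1,j]$ for $i>1$, and the parent of $[1,j]$ is $[1,j+1]$ for $j<\ell$. Each vertex is adjacent to its projections in the child layers. The layer $X^{[j,j]}$ is a triple of the block's $j$th wire.

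3. A gate with function $f$ has a *cloud*. For each $(p,q,r)\in X^4\times X^4\times X$, the cloud contains
$$\mu_f(p,q,r):=37+\sum_{\alpha,\beta\,:\,f(\alpha,\beta)=r}\sigma_\alpha(p)\,\sigma_\beta(q)\tag{1}$$
vertices with these coordinates. Each has nine neighbors: $p_1,\dots,p_4$ in four triples of the first wire read, $q_1,\dots,q_4$ in four triples of the second, and $r$ in a triple of the wire written.

Since $|\sigma_\alpha|\leq2$, we have $1\leq\mu_f\leq73$, and all degrees are at most $\Delta:=73\cdot3^8+2$. A block contributes $O(3^\ell)$ vertices. Every vertex is labeled by the name of its class. Vertices of output wires are also labeled by their element of $X$.

**What the colors reveal** The *shape* of a tuple is the sequence of the classes of its entries. Suppose that all entries lie in layers or on input wires, so that their coordinates assign values to some inputs. Repeatedly apply every gate whose two read wires have values. The tuple is *consistent* if no wire receives two different values, initially or later. Its *result* is the partial assignment obtained on the outputs.

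**Proposition 5.** Let $\mathbf g$ and $\mathbf h$ be consistent tuples of the same shape in the graphs of two networks with the same wiring. Then $C(\mathbf g)=C(\mathbf h)$ if and only if they have the same result.

Two obstacles remain. The bag also contains tuples that mark the interior of the circuit. Moreover, the $k$-OSWL keeps a separate histogram at each vertex, and this histogram observes nearby wires. The next result handles both.

Let $\ell\geq3$, and let $D$ be a circuit whose inputs are $z_1,\dots,z_{k\ell}$, in $k$ consecutive blocks of length $\ell$, and one further wire $s$. For $b\in\{0,1\}$, let $D_b$ denote its execution with uniformly random $z$ and $s=z_1+b$. A *probe* is a single wire, a block, or the set of wires of one gate. We call $D$ *masked* if, for each probe, the joint distribution of its values and the outputs is the same in $D_0$ and $D_1$.

**Proposition 6.** From $D$, one can construct graphs $G_0,G_1$ of maximum degree at most $\Delta$ with $O(|D|+k3^\ell+k^2\ell)$ vertices, in time nearly linear in this bound, such that the following hold.

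(a) The bags $B_k(G_0)$ and $B_k(G_1)$ are equal if and only if $D_0$ and $D_1$ have the same output distribution. They contain the same set of colors if and only if $D_0$ and $D_1$ have the same set of possible outputs.

(b) If $D$ is masked, the $k$-OSWL does not distinguish $G_0$ and $G_1$.

(c) If $D$ has one output wire and its distributions in $D_0$ and $D_1$ differ, the $k$-OSWL distinguishes $G_0$ and $G_1$.

## 5 Conclusion

We showed that bags of ordered subgraphs are as hard to compare as the output distributions of circuits, whether one asks for equality, equal support, or statistical closeness. Our bounds concern deciding what $k$-OSANs separate. They do not rule out faster architectures that separate strictly more graphs. For dense graphs, a factor of $n$ remains between the bounds of Theorem 2. We also leave open whether circuits can be hidden in the same way from higher-order WL.

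## A Graphs of networks: Proof of Proposition 5

A partition into named cells is *equitable* if vertices in the same cell have the same label and equally many neighbors in each cell. Its *parameters* are the names, sizes, and labels of the cells, together with these neighbor counts. The following fact is standard.

**Lemma 7.** Let $G$ and $H$ have equitable partitions with the same parameters. Suppose that, for each $j$, the sets $\{g_j\}$ and $\{h_j\}$ are cells with the same name. Then $C(v,\mathbf g)=C(v',\mathbf h)$ whenever the cells of $v$ and $v'$ have the same name, and $C(\mathbf g)=C(\mathbf h)$.

*Proof.* As the marks are singletons, the parameters and the cell of $v$ determine $\mathsf{atp}(v,\mathbf g)$. By induction, they determine each $C_i(v,\mathbf g)$. The last claim follows because the cell sizes agree. ∎

**States and patterns** A *state* of a wire is one of the following partitions of $X$ into named parts.

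- *Blank:* the single part $X$.
- *Pointed at $\alpha$:* the part $\{\alpha\}$, named "on", and its complement, named "off".
- *Discrete:* three singletons, named by their elements.

Blank, pointed, and discrete are the three *kinds* of state. Each coordinate of a vertex belongs to a wire. The *pattern* of the vertex lists the names of the parts containing its coordinates. A *box* is a product of parts, one per coordinate. A *slice* arises from a box by shrinking one factor to a single element. For a function $\sigma$ and a set $B$, we write $\sigma(B)$ for its sum over $B$.

**Lemma 8.** (i) For every permutation $\pi$ of $X$, we have $\sigma_{\pi(\alpha)}(\pi(p))=\sigma_\alpha(p)$.

(ii) If a wire is blank, or pointed at an element other than $\alpha$, then $\sigma_\alpha(B)=0$ for every box or slice $B\subseteq X^4$ of its state.

*Proof.* Part (i) follows from the symmetry of the definition. In (ii), some $\gamma\neq\alpha$ lies in the same part as $\alpha$. Hence, $\mathbf 1_\alpha-\mathbf 1_\gamma$ sums to zero over every part. This function occurs at two coordinates in each summand of $\sigma_\alpha$, and the factor of $B$ at one of them is an entire part. ∎

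Give every wire a state. We call a gate

- *idle* if it reads a blank wire,
- *running* if its read wires are pointed at some $\alpha$ and $\beta$, and its written wire is discrete or pointed at $f(\alpha,\beta)$,
- *exposed* if all its wires are discrete.

The states are *admissible* if all outputs are discrete and every gate is idle, running, or exposed. In that case, partition the vertices by class and pattern, and further split the clouds of exposed gates into singletons.

**Lemma 9.** For admissible states, this partition is equitable. Its parameters depend only on the wiring, the kinds of the states, the functions of exposed gates, and the values $f(\alpha,\beta)$ that running gates write to discrete wires.

*Proof.* Labels are constant on cells since outputs are discrete. The edges between two adjacent classes form the graph of a coordinate projection, which maps each cell $P$ into a single cell $Q$. It suffices to show that all vertices of $Q$ have equally many preimages in $P$ and to determine $|P|$. The neighbor counts are then $1$ and $|P|/|Q|$.

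In triples and layers, $P$ is a box, so both points are clear. In an exposed cloud, $P$ and $Q$ are singletons. In any other cloud, $P$ consists of the vertices whose coordinates lie in a box $B=B_1\times B_2\times B_3\subseteq X^4\times X^4\times X$. Its size is $\mu_f(B)$, and the numbers of preimages are the sums of $\mu_f$ over slices of $B$.

If the gate is idle, Lemma 8(ii) removes every term of the sum in (1). Thus, $\mu_f(B)=37|B|$ for boxes and slices alike, as required.

If the gate is running, Lemma 8(ii) removes every term except the one for $(\alpha,\beta)$. For boxes and slices, we obtain

$$\mu_f(B)=37|B|+\sigma_\alpha(B_1)\,\sigma_\beta(B_2)\,\mathbf 1[f(\alpha,\beta)\in B_3].\tag{2}$$

Two different slices of a box at the same coordinate of $B_1$ are exchanged by the transposition fixing $\alpha$. They have the same sum by Lemma 8(i), and the same holds for $B_2$. The part $B_3$ is a singleton or avoids $f(\alpha,\beta)$, so its slices also have equal sums.

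Finally, for a box, Lemma 8(i) shows that $\sigma_\alpha(B_1)$ and $\sigma_\beta(B_2)$ depend only on the pattern. If the written wire is pointed, the indicator in (2) says whether $B_3$ is "on". If it is discrete, the indicator is determined by the pattern and $f(\alpha,\beta)$. ∎

Next, we show that refinement does carry out the computation. Given $\mathbf g$, let the *lit* vertices be the smallest set obeying these rules.

1. The entries of $\mathbf g$ are lit.
2. Projections of lit layer vertices are lit, and being lit passes along the matchings of a wire.
3. A cloud vertex is lit if its eight neighbors on the read wires are lit.
4. A vertex in the triple to which a gate writes is lit if it has at least $41$ lit neighbors in that gate's cloud.

**Lemma 10.** For a fixed wiring, $C(v,\mathbf g)$ determines whether $v$ is lit. If $\mathbf g$ is consistent, a vertex of a wire is lit exactly when the wire receives that vertex's value.

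*Proof.* The rules refer only to marks, labels, and numbers of lit neighbors with a given label. By induction, $C_i(v,\mathbf g)$ determines whether $v$ is lit after $i$ parallel steps.

For the second claim, suppose that the lit values on the wires read by a gate are $\alpha$ and $\beta$. Its lit cloud vertices are those with $p=(\alpha,\alpha,\alpha,\alpha)$ and $q=(\beta,\beta,\beta,\beta)$. We have $\sigma_\alpha(p)=2$ and $\sigma_{\alpha'}(p)=0$ for $\alpha'\neq\alpha$, and likewise for $q$. Hence,

$$\mu_f(p,q,r)=37+4\cdot\mathbf 1[r=f(\alpha,\beta)],$$

and rule 4 lights exactly $f(\alpha,\beta)$. If a read wire has no lit vertex, the gate lights nothing. Induction over the lighting steps shows that only received values are lit. Induction over the evaluation shows that all of them are. ∎

*Proof of Proposition 5.* Output vertices carry their values in their labels, so $C(\mathbf g)$ determines the result by Lemma 10.

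Conversely, suppose that the results agree. In each network, make the outputs discrete, point every other wire that receives a value at this value, and leave the remaining wires blank. Every gate is idle or running, because outputs are not read. Which wires receive a value depends only on the wiring and the shape. Hence, the two partitions have the same parameters by Lemma 9. Each mark is the unique vertex of its class whose pattern is "on" everywhere, so Lemma 7 applies. ∎

Lemma 7 also gives the following refinement. If the results agree, then

$$C(v,\mathbf g)=C(v',\mathbf h)\quad\text{whenever $v$ and $v'$ have the same class and pattern.}\tag{3}$$

## B Controlling all tuples: Proof of Proposition 6

**Construction of $G_0$ and $G_1$** Put $M:=k\ell$ and $L:=2k+2$. We add two structures to $D$.

1. For $1\leq j\leq L$, *chain $j$* has new wires $t_{j,2},\dots,t_{j,M}$. The wire $t_{j,i}$ is written by a gate with constant function $0$ that reads $t_{j,i-1}$ and $z_i$. Here, $t_{j,1}$ stands for $z_1$, which is not part of the chain.
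2. The *rail* has wires $s_0:=z_1,s_1,\dots,s_L:=s$. Its gate $e_j$ reads $s_{j-1}$ and $t_{j,M}$, writes $s_j$, and has the function $(\alpha,\beta)\mapsto\alpha$.

Let $G_0$ be the graph of this circuit. Let $H_j$ be the graph obtained by *twisting* $e_j$, that is, changing its function to $(\alpha,\beta)\mapsto\alpha+1$. Set $G_1:=H_1$. The size and degree bounds follow from the construction.

**Moving the twist** For $j<j'$, subtract $1$ from every coordinate belonging to one of the wires $s_j,\dots,s_{j'-1}$. By (1) and Lemma 8(i), this gives a class-preserving isomorphism $H_j\to H_{j'}$. It is the identity outside these wires and the clouds of $e_j,\dots,e_{j'}$.

A shape is *regular* if it lists the $k$ roots in some order. A class *touches* the wires to which its coordinates belong.

**Lemma 11.** Let $\kappa$ be an irregular shape and $J$ a set of $k+1$ chain indices. There is a $j\in J$ such that $\kappa$ avoids the cloud of $e_j$ and the following holds for every $\mathbf g$ of shape $\kappa$. The color $C(\mathbf g)$ is the same in $G_0$ and $H_j$, and so is $C(v,\mathbf g)$ for each $v$ outside the cloud of $e_j$.

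*Proof.* A class other than a root touches at most $\max\{2,\ell-1\}=\ell-1$ of the wires $z_1,\dots,z_M$. Thus, $k$ classes touch all of them only if they are the $k$ distinct roots. So some $z_i$ is untouched by $\kappa$. Each class touches at most one chain, so some chain $j\in J$ is untouched as well. In particular, $\kappa$ avoids the cloud of $e_j$.

In both graphs, make $z_i$ and the wires $t_{j,i'}$ with $i'\geq\max\{i,2\}$ blank. Make all other wires discrete. Every gate that writes a blank wire also reads one, so every gate is idle or exposed. The two networks differ only in the function of $e_j$, which is idle. By Lemma 9, the two partitions have the same parameters. The marked classes touch only discrete wires and are therefore split into singletons. Lemma 7 now gives the claim. ∎

*Proof of (a).* The color $C(\mathbf g)$ determines the shape of $\mathbf g$, so we may compare the bags shape by shape. An irregular shape contributes the same multiset to both, by Lemma 11 and $H_j\simeq G_1$. The tuples of a fixed regular shape correspond bijectively to the assignments $z\in X^M$. They are consistent, and their result in $G_b$ is the output of $D_b$ on $z$. Both claims follow from Proposition 5. ∎

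*Proof of (b).* Fix a class $K$, and consider the index sets $\{1,\dots,k+1\}$ and $\{k+2,\dots,2k+2\}$. Moving the twist within the first affects no class that is affected by moving it within the second. Hence, one of them, say $J$, has the following two properties. The class $K$ is not the cloud of any $e_j$ with $j\in J$, and the graphs $H_j$ with $j\in J$ are related by class-preserving isomorphisms fixing $K$ pointwise.

Fix $j_0\in J$ and $v\in K$. We show, shape by shape, that $C(v)$ is the same in $G_0$ and $H_{j_0}$.

For an irregular shape, take $j\in J$ from Lemma 11. The shape contributes the same multiset to $C(v)$ in $G_0$ and $H_j$. The isomorphism fixing $v$ transfers this to $H_{j_0}$.

For a regular shape, (3) shows that $C(v,\mathbf g)$ is the same function, in both graphs, of the outputs and the values on the wires touched by $K$. It suffices to check that these have the same joint distribution in both graphs. Since $D$ is masked, this holds in each of the following cases.

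- If $K$ belongs to a wire, block, or gate of $D$, it touches a subset of a probe.
- If $K$ belongs to a wire or gate of a chain, it touches only wires with value $0$ and inputs from a single block.
- Otherwise, $K$ belongs to the rail and is not the cloud of $e_{j_0}$. It touches at most one chain wire, which has value $0$. The rail wires it touches either all equal $z_1$ in both graphs or all equal $s$ in both graphs.

Thus, $K$ carries the same multiset of colors $C(v)$ in $G_0$ and $H_{j_0}\simeq G_1$. Taking the union over all $K$ proves the claim. ∎

*Proof of (c).* Fix a triple of the output wire and $y\in X$. Count the pairs $(v,\mathbf g)$ such that $\mathbf g$ has regular shape, $v$ is the vertex $y$ of this triple, and $v$ is lit. By Lemma 10, these conditions can be read from $C(v,\mathbf g)$, so the count is an invariant of the $k$-OSWL. In $G_b$, it equals $k!\,3^M\Pr[D_b\text{ outputs }y]$. ∎

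## C Proofs of Theorems 1–4

Gates may have arbitrary functions, so circuits over $X$ simulate Boolean circuits and arithmetic over $\mathbb F_3$ with constant overhead.

### C.1 Proof of Theorem 1

**Upper bound** View each bag as a vector of multiplicities. The inner product of two bags counts the pairs $(\mathbf g,\mathbf h)$ with $C(\mathbf g)=C(\mathbf h)$, which is a $\#\mathsf P$ function. Hence, $\|B_k(G)-B_k(H)\|^2$ is in $\mathsf{GapP}$, which settles the vertex-subgraph version.

For the $k$-OSWL, let $V$ be the disjoint union of the vertex sets and $d:=|V|$. Put $\eta_v:=1$ on $V(G)$ and $\eta_v:=-1$ on $V(H)$. Let $a_v$ be the multiplicity vector of $C(v)$. Again, $\langle a_u,a_v\rangle$ is a $\#\mathsf P$ function, so

$$\sum_{u,v\in V}\eta_u\eta_v\big(1+\langle a_u,a_v\rangle\big)^d=\Big\|\sum_{v\in V}\eta_v\,(1,a_v)^{\otimes d}\Big\|^2$$

is in $\mathsf{GapP}$. It vanishes exactly when $\sum_v\eta_vP(a_v)=0$ for all polynomials $P$ of degree at most $d$. There are at most $d$ distinct points $a_v$, and for each of them some such $P$ is $1$ there and $0$ at the others. Hence, the expression vanishes exactly when both graphs have the same multiset of colors $C(v)$.

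**Lower bound** Let $\varphi_0,\varphi_1$ be Boolean circuits with $t\geq1$ inputs. For $b\in\{0,1\}$ and $x\in X^t$, let $F(b,x):=\varphi_b(x)$ if $x\in\{0,1\}^t$, and $F(b,x):=0$ otherwise. For uniform $x$, the distributions of $F(0,x)$ and $F(1,x)$ agree exactly when $\varphi_0$ and $\varphi_1$ have equally many satisfying assignments.

The indicator of $\{0,1\}^t$ is $\prod_i(x_i+1)^2$. Thus, $F$ has a polynomial-size circuit whose gates compute functions $c_0+c_1u+c_2u'+c_3uu'$ over $\mathbb F_3$. By inserting copies, we ensure that each gate reads two distinct wires $u,u'$.

We turn this circuit into $D$ using Trichina's masked gate. Each wire $u$ gets its own input $m_u$, its *mask*, and a wire $\hat u$ carrying $u+m_u$. For $b$, we take $m_b:=z_1$ and $\hat b:=s$. Each $\hat x_i$ is a new input, which defines $x_i:=\hat x_i-m_{x_i}$. For a gate $w=f(u,u')$, expanding gives functions $f_1,\dots,f_4$ with

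$$f(\hat u-m_u,\hat u'-m_{u'})=f_1(\hat u,\hat u')+f_2(\hat u,m_{u'})+f_3(m_u,\hat u')+f_4(m_u,m_{u'}).$$

Compute each of the four terms by one gate, and obtain $\hat w$ by adding them to $m_w$ one at a time. A final gate outputs $y=\hat y-m_y=F(b,x)$. Put each input other than $s$ into its own block, together with two unused inputs. Thus, $\ell=3$, and $k$ is the number of blocks.

The vector $x$ and the masks are independent and uniform. Fix $b$ and condition on $x$.

- Each block is uniform, and so is $s$.
- A gate computing some $f_i$ reads a uniform pair, as $m_u$ and $m_{u'}$ are independent.
- An addition gate reads a partial sum and a term. The term is $f_i$ of a uniform pair. The partial sum is uniform and independent of the term, since it contains the fresh mask $m_w$.
- The final gate reads $(y+m_y,m_y)$.

Every wire is $s$ or belongs to a block or a gate. So the conditional distribution of every probe depends on $(b,x)$ only through $y$. If the two counts agree, $D$ is therefore masked, and neither test distinguishes $G_0$ and $G_1$ by Proposition 6(a,b). Otherwise, both tests do, by Proposition 6(a,c). ∎

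### C.2 Proof of Theorem 2

**Upper bound** Form the disjoint union of all marked copies of $G$ and $H$, colored by atomic types. It has $O(n^k(n+m))$ vertices and edges. Its stable coloring is computable in time $O(n^k(n+m)\log n)$ (Berkholz et al., 2017). Sorting then compares the nested multisets within the same bound.

**Lower bound** Let $\psi$ be a Boolean circuit with $t$ inputs and size $S$. Split its variables into $k+1$ groups of size at most $h:=\lceil t/(k+1)\rceil$. Let $\ell\geq3$ be minimal with $3^{\ell-1}\geq2^h$.

For $1\leq i\leq k$, the circuit $D$ reads the last $\ell-1$ wires of block $i$ as a ternary number and assigns its lowest binary digits to group $i$. Every assignment to the first $k$ groups arises in this way. Using at most $2^h$ copies of $\psi$, the circuit computes the bit $y$ indicating whether some assignment to the last group completes a satisfying assignment. This part reads neither $z_1$ nor $s$. Three more gates compute $sy$, $z_1y$, and the output $sy-z_1y=by$.

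If $\psi$ is satisfiable, $D_1$ can output $1$ while $D_0$ cannot. By Proposition 6, both tests distinguish $G_0$ and $G_1$.

If $\psi$ is unsatisfiable, then $y=0$ always. For each $z$, every wire except $s$ then has the same value in $D_0$ and $D_1$. In a probe containing $s$, this wire is uniform and all others are $0$, as is the output. Hence, $D$ is masked, and neither test distinguishes the graphs.

The graphs have $2^{t/(k+1)}\mathrm{poly}(t,S)$ vertices and are constructed within time of the same form. Running the assumed algorithm on them gives the stated bound. ∎

### C.3 Proof of Theorem 3

The problem asks whether there is a tuple in one graph whose color differs from that of every tuple in the other. So it lies in $\Sigma_2^p$.

For hardness, consider a formula $\exists y\,\forall y'\,\neg\psi(y,y')$. Let $D$ obtain bit strings $y,y'$ and a bit $c$ by squaring distinct inputs other than $z_1$. Pad the inputs to blocks of length $3$. The circuit computes $b=s-z_1$. It outputs $(y,c)$ if $b=0$ and $(y,c\wedge\psi(y,y'))$ if $b=1$.

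Then $D_0$ can output every pair $(y,c)$, while $D_1$ misses exactly the pairs $(y,1)$ with $\forall y'\,\neg\psi(y,y')$. The claim follows from Proposition 6(a). ∎

### C.4 Proof of Theorem 4

**Upper bound** Let $n$ bound the orders of both graphs. In each of the rounds $0,\dots,2n$, record the sorted list of the vertices' colors and rename the colors by their rank. This gives, in polynomial time, a string that determines and is determined by $C(\mathbf g)$. Polynomially many random bits produce a tuple within total variation distance $0.001$ of uniform. We thus obtain two circuits whose output distributions have distance within $0.002$ of $\delta_k(G,H)$. Since $0.34<0.66^2$, the problem is in $\mathsf{SZK}$.

**Lower bound** Let $P_0,P_1$ be Boolean circuits whose output distributions have distance at least $0.9$ or at most $0.1$. By padding, both have $t$ inputs and equally many outputs. Choose $k$ minimal with $3^k\geq100\cdot2^t$.

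Let the circuit $F_b$ read $x\in X^k$ as a ternary number and apply $P_b$ to its $t$ lowest binary digits. Its output distribution is within $0.01$ of that of $P_b$. We give $F_0$ and $F_1$ the same wiring: both evaluate $P_0$ and $P_1$, and a gate with constant function $b$ selects the answer.

Random marks are unlikely to hit each of $k$ inputs exactly once. Hence, we introduce $R:=100k^2$ new input wires $a_1,\dots,a_R$ and route the marked ones to $x_1,\dots,x_k$.

Regard a wire as true if it receives a value. A gate with constant function $0$ then acts as a conjunction. A wire written by two such gates, each reading one argument twice, acts as a disjunction. These wires never receive conflicting values. Threshold functions have polynomial-size monotone circuits. So, for $1\leq i\leq k$ and $i\leq j\leq R-k+i$, we can build a wire $c_{j,i}$ that is true exactly when

- $a_j$ is true,
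- at least $i-1$ of $a_1,\dots,a_{j-1}$ are true, and
- at least $k-i$ of $a_{j+1},\dots,a_R$ are true.

Add a gate that reads $a_j$ and $c_{j,i}$ and writes the value of $a_j$ to $x_i$. Finally, pad the wires $a_j$ with triples to a common polynomial length, so that they contain at least a $1-1/(100k)$ fraction of all vertices. Let $G$ and $H$ be the graphs of the resulting networks for $b=0$ and $b=1$.

By Lemma 8(ii), every cloud has $37\cdot3^9$ vertices. So the shape of a uniform tuple has the same distribution in both graphs. Call a shape *good* if its entries lie on $k$ distinct wires $a_j$. This has probability at least $1-0.01-\binom k2/R\geq0.98$.

For a good shape, $c_{j,i}$ is true exactly when $a_j$ is the $i$th marked wire in the order $a_1,\dots,a_R$. Hence, every tuple of this shape is consistent, and a uniform one yields a uniform $x\in X^k$. By Proposition 5, the two color distributions conditioned on this shape have the same distance as the outputs of $F_0$ and $F_1$.

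Colors determine shapes, so $\delta_k(G,H)$ is the average of the conditional distances over all shapes. It is therefore within $0.02$ of the distance between $F_0$ and $F_1$, and within $0.04$ of that between $P_0$ and $P_1$. Thus, it is at least $0.86$ or at most $0.14$, respectively. ∎
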